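# Between multi-channel ALOHA and CSMA: KPZ limit and large deviations under square-root sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a communication system with $\kappa$ channels, Poisson sending attempts and unit service times. An attempt is admitted with a probability that is nondecreasing in the number of idle channels. We assume that the system is overloaded and that this probability varies smoothly on the scale $\sqrt\kappa$, with nonzero slope and curvature at the operating point. The main example is the protocol in which every message senses about $\beta\sqrt\kappa$ random channels. As $\kappa\to\infty$, we prove that (1) the process of admitted messages, started in equilibrium or from an asymptotically continuous profile and wound around a cylinder, converges to the Kardar–Parisi–Zhang (KPZ) equation on the circle, and that (2) the large-time rate function of the throughput, in a window of width $\kappa^{-1/2}$ around the mean, has a rescaled limit that depends on the protocol through one number. We also (3) solve, for every $\kappa$, the protocol in which the channels are sensed independently. This gives all large-time cumulants of its throughput and identifies the limit in (2) near its minimum.

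## 1. Introduction and main results

A medium access protocol has to decide how much a sender should learn about the channels before transmitting. König and Shafigh [KS22] studied the two extreme answers for a system with $\kappa$ channels in continuous time. Under ALOHA a message tries one random channel, and under CSMA it inspects all of them. We study the protocols in between. Our aim is to describe the fluctuations and the rare events of the throughput when there are many channels, and to determine which features of the protocol they depend on.

### 1.1. Partial sensing; our goals

As in [KS22], every transmission lasts exactly one time unit. The mean throughput is insensitive to this assumption, but the time correlations are not. In an overloaded system a channel is taken again soon after its release, so the pattern of admission times is almost repeated one time unit later. It is therefore natural to wind the time axis around a cylinder. The position within one round becomes a space variable, and the number of rounds becomes a slow time.

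We show that a nonlinear stochastic evolution appears on this cylinder when each message senses of the order of $\sqrt\kappa$ channels. It also governs the large deviations of the throughput over arbitrarily long times. Our main contributions are these.

- Convergence to the KPZ equation for all monotone admission rules that satisfy the scaling Condition (R) below, from equilibrium and from asymptotically continuous initial profiles. No exact solvability is assumed.
- For the same rules, convergence of the rescaled large-time rate function to that of the KPZ equation.
- An exactly solvable family of protocols that connects ALOHA with CSMA, with formulas for all large-time cumulants for every $\kappa$.

### 1.2. Description of the models

Sending attempts form a Poisson point process (PPP) with intensity $\lambda$. An *admission rule* is a nondecreasing map $r\colon\{0,\dots,\kappa\}\to[0,\lambda]$ with $r(0)=0<r(1)$. An attempt that finds $k$ idle channels is admitted with probability $r(k)/\lambda$ and then occupies one of them for one time unit. Otherwise it is lost. There are two main examples.

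- *$d$-sensing.* The message inspects $d$ distinct random channels and is admitted if one of them is idle. Here $r(k)=\lambda\big(1-\binom{\kappa-k}{d}/\binom\kappa d\big)$.
- *Independent sensing.* The message inspects each channel independently with probability $1-q=d/\kappa$. Here $r(k)=\lambda(1-q^k)$.

For $d=\kappa$, both are CSMA. The $1$-sensing rule $r(k)=\lambda k/\kappa$ gives the admission process of the ALOHA model of [KS22]. It is also the limit of independent sensing as $q\uparrow1$ with $\lambda(1-q)$ fixed. In that ALOHA model, refused messages also damage admitted ones. With sensing they do not, and *throughput* always means the number of admissions per unit time.

Define $S(t)$ for $t\ge-1$ by $S(0)=0$ and by letting $S(t)-S(s)$ count the admissions in $(s,t]$. We call the restriction of $S$ to $[-1,0]$ the *history*. The number of idle channels is
$$K(t)=\kappa-S(t)+S(t-1).$$

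For a sequence of rules $r=r_\kappa$ we use the following assumption.

**Condition (R).** *We have $\sup_{\kappa,k} r_\kappa(k)/\kappa<\infty$. There are a compact interval $J$ with an interior point $y_0>0$ and functions $f_\kappa\to f$ in $C^4(J)$ such that $r_\kappa(k)=\kappa f_\kappa(k/\sqrt\kappa)$ whenever $k/\sqrt\kappa\in J$, and*
$$f(y_0)=1,\qquad f'(y_0)>0,\qquad f''(y_0)\ne0 .$$

Thus admissions and departures balance when about $y_0\sqrt\kappa$ channels are idle. We put
$$b=f'(y_0),\qquad \gamma=-\frac{f''(y_0)}{f'(y_0)},\qquad N=b^2\kappa .$$

If $\lambda/\kappa\to\rho\in(1,\infty)$ and $d/\sqrt\kappa\to\beta\in(0,\infty)$, then both examples satisfy (R), with $b=\beta(\rho-1)$ and $\gamma=\beta$. Indeed, the entire functions $\prod_{i=0}^{d-1}(1-y\sqrt\kappa/(\kappa-i))$ and $q^{y\sqrt\kappa}$ converge to $e^{-\beta y}$ locally uniformly in $\mathbb C$.

### 1.3. Our results

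#### 1.3.1. Limiting throughput

We first introduce the quantities of interest for fixed $\kappa$.

**Lemma 1.1 (Mean and rate function).** *For every admission rule and every $\theta\in\mathbb R$, the limit*
$$\Lambda_\kappa(\theta)=\lim_{t\to\infty}\frac1t\log\mathbb E\,e^{\theta S(t)}$$
*exists and does not depend on the history. It is real-analytic in $\theta$. Moreover, $S(t)/t$ converges in probability to $s_\kappa=\Lambda_\kappa'(0)$ and satisfies a large-deviation principle with rate function $I_\kappa(s)=\sup_\theta[\theta s-\Lambda_\kappa(\theta)]$.*

The proof is standard and is given in Section 2.1.

#### 1.3.2. The KPZ limit

Let $\dot{\mathcal W}$ be a space-time white noise on $[0,\infty)\times\mathbb T$, where $\mathbb T=\mathbb R/\mathbb Z$. For $\mathfrak h_0\in C(\mathbb T)$, possibly random but independent of the noise, let $\mathcal Z$ be the mild Itô solution of
$$\partial_T\mathcal Z=\tfrac12\partial_x^2\mathcal Z+\gamma\mathcal Z\dot{\mathcal W},\qquad \mathcal Z(0,\cdot)=e^{-\gamma\mathfrak h_0}.\tag{1.1}$$
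It is unique, continuous, positive and monotone in its initial value [W86, M91]. The field $\mathfrak h=-\gamma^{-1}\log\mathcal Z$ is the Hopf–Cole solution of the KPZ equation $\partial_T\mathfrak h=\frac12\partial_x^2\mathfrak h-\frac\gamma2(\partial_x\mathfrak h)^2-\dot{\mathcal W}$.

**Theorem 1.2 (KPZ limit).** *Assume (R). There are numbers*
$$v_\kappa=\kappa-(y_0+o(1))\sqrt\kappa,\qquad p_\kappa=1+\frac{1+o(1)}{b\sqrt\kappa}$$
*with the following property. Put $h(t)=(S(t)-v_\kappa t)/\sqrt\kappa$ and*
$$h_\kappa(T,x)=h\big(p_\kappa(\lfloor NT\rfloor+x)\big),\qquad T\ge0,\ x\in[0,1].$$
*Then $h_\kappa$ converges to $\mathfrak h$ in distribution, locally uniformly, in each of these cases.*

1. *The system is in equilibrium (see Section 2.1), and $\mathfrak h_0$ is a standard Brownian bridge.*
2. *The histories are deterministic, and $h(x-1)\to\mathfrak h_0(x)$ uniformly in $x\in[0,1]$, for some $\mathfrak h_0\in C(\mathbb T)$.*

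The proof is in Section 3.

**Remark 1.3 (Why $\sqrt\kappa$?).** The following heuristic explains the scale. Under $d$-sensing, a released channel waits a time of order $1/d$, so a disturbance spreads around the circle in about $d^2$ rounds. The waiting time depends on the local density of admissions, whose relative fluctuations have size $\kappa^{-1/2}$. The resulting nonlinear displacement adds up to $d^2\cdot d^{-1}\cdot\kappa^{-1/2}$, which is of order one when $d\asymp\sqrt\kappa$. ◇

#### 1.3.3. Large deviations

Theorem 1.2 describes typical behaviour up to times of order $\kappa$. The function $I_\kappa$ describes exponentially rare events, with the limit $t\to\infty$ taken first. Our second result says that the two limits commute.

**Theorem 1.4 (Universal rate function).** *Assume (R), and start $\mathfrak h$ from a Brownian bridge. For every $\theta\in\mathbb R$, the limit*
$$\Psi_\gamma(\theta)=\lim_{T\to\infty}\frac1T\log\mathbb E\,e^{\theta(\mathfrak h(T,0)-\mathbb E\mathfrak h(T,0))}$$
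*exists and is finite. Its Legendre transform $\Psi_\gamma^*$ is finite. As $\kappa\to\infty$, locally uniformly in $\theta,x\in\mathbb R$,*
$$N\Big[\Lambda_\kappa\Big(\frac\theta{\sqrt\kappa}\Big)-\frac{\theta s_\kappa}{\sqrt\kappa}\Big]\to\Psi_\gamma(\theta),\qquad N\,I_\kappa\Big(s_\kappa+\frac{x}{b^2\sqrt\kappa}\Big)\to\Psi_\gamma^*(x).\tag{1.2}$$

The proof is in Section 4. In particular, under (R), the probability of a lasting shortfall satisfies, for every $x>0$,
$$\lim_{\kappa\to\infty}\lim_{t\to\infty}\frac Nt\log\mathbb P\Big(\frac{S(t)}t\le s_\kappa-\frac x{b^2\sqrt\kappa}\Big)=-\Psi^*_\gamma(-x).$$

#### 1.3.4. An exactly solvable protocol

For independent sensing with $q\in(0,1)$, define
$$G(z)=\frac{e^{\lambda z}}{\prod_{i\ge0}(1-q^iz)}=\sum_{n\ge0}G_nz^n,\qquad G_{-1}=0,\qquad c_n=\frac{q^{|n|}}{1-q^{|n|}}\quad(n\neq0).$$
Fix $\varrho\in(0,1)$. Let $\mathcal A$ be the Banach algebra of series $W=\sum_{n\in\mathbb Z}W_nz^n$ with finite norm $\sum_n|W_n|\varrho^n$, and put $\mathcal KW=\sum_{n\ne0}c_n(W_nz^n-W_0)$.

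**Theorem 1.5 (Exact cumulants).** *Let $r(k)=\lambda(1-q^k)$, with any $\kappa\in\mathbb N$, $\lambda>0$ and $q\in(0,1)$. For small $\zeta$, the equation*
$$W=-\log\big(1-\zeta z^{-\kappa}G(z)e^{\mathcal KW}\big)\tag{1.3}$$
*has a unique small solution in $\mathcal A$, which is analytic in $\zeta$. For small real $\zeta$,*
$$\Lambda_\kappa(-W_0)=-\lambda W_{-1}.\tag{1.4}$$
*This determines all derivatives of $\Lambda_\kappa$ at zero. In particular, $s_\kappa=\lambda G_{\kappa-1}/G_\kappa$ and*
$$\Lambda_\kappa''(0)=\frac1{G_\kappa^2}\sum_{0<|n|\le\kappa}\frac{1+q^{|n|}}{1-q^{|n|}}\,G_{\kappa+n}\big(s_\kappa G_{\kappa-n}-\lambda G_{\kappa-n-1}\big).\tag{1.5}$$

By Theorem 1.4, this one family identifies the limit for all rules that satisfy (R). Since $\Psi_{-\gamma}(\theta)=\Psi_\gamma(-\theta)$, we may take $\gamma>0$. Put
$$\mathsf k(y)=-\frac1\pi\int_0^\infty\frac{1-\cos(uy)}{e^{\gamma u}-1}\,du .$$

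**Corollary 1.6 (The limit near zero).** *Let $\gamma>0$. For small real $\zeta$, the equation*
$$w(y)=-\log\big(1-\zeta e^{-y^2/2+(\mathsf k*w)(y)}\big),\qquad y\in\mathbb R,\tag{1.6}$$
*has exactly one continuous solution with $|w(y)|\le e^{-y^2/12}$. In a neighbourhood of zero, $\Psi_\gamma$ is given parametrically by*
$$\theta=-\frac1{2\pi}\int w(y)\,dy,\qquad \Psi_\gamma(\theta)=\frac\gamma{4\pi}\int(1-y^2)w(y)\,dy.\tag{1.7}$$
*In particular, $\Psi_\gamma''(0)=\gamma\int_0^\infty u^2e^{-u^2}\coth(\gamma u/2)\,du$.*

Both proofs are in Section 5.

**Remark 1.7 (Scope).** The convergence (1.2) holds on the whole real line, but we prove the formula (1.7) only near zero. Our limit theorems do not cover $d/\sqrt\kappa\to0$, $d/\sqrt\kappa\to\infty$, or rules with $f''(y_0)=0$. Theorem 1.5 needs no scaling assumption. ◇

### 1.4. Related literature

König and Shafigh [KS22] describe multi-channel ALOHA and CSMA by a Markov renewal process and give large-deviation upper bounds in variational form, for fixed $\kappa$. Slotted protocols are treated in [KK23]. In teletraffic theory, $d$-sensing is Erlang's ideal grading [BHJ48], and the equilibrium law that we use is an instance of insensitivity [Z07]. We know of no earlier KPZ equation limit for such systems.

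The representation of a delayed system on a cylinder comes from physics [AGLM92]. A formal derivation of the KPZ equation from a delay equation with multiplicative noise is given in [SDE07].

The microscopic Hopf–Cole transform is due to Gärtner [G88], and Bertini and Giacomin [BG97] used it to derive the KPZ equation from the exclusion process. Convergence for non-solvable spatial models is proved, among other places, in [GJ14, DT16, HQ18, Y20]. As in [DT16, Y20], we use an approximate transform and estimate its error. The closest spatial models are the totally asymmetric systems of [H23]. Our system differs from these in that randomness enters at a single moving point of the cylinder, and the rest of the state is transported deterministically. We deal with this by comparing half of the cylinder at a time with queues in series.

Independent sensing has the jump rates of $q$-TASEP [BC14]. Current cumulants on a ring were computed by Bethe ansatz in [DL98, P10, TP20]. The form of (1.3) is adapted from Prolhac [P10], and boundary conditions of the type (5.3) appear in [SS15]. The function $\Psi_\gamma$ is not new. Brunet and Derrida [BD00] computed it by the replica method, and Barraquand and Le Doussal [BL25] obtained equations of the form (1.6) by non-rigorous methods. They point out that convergence to the KPZ equation does not by itself give convergence of the large-time cumulant generating functions. Theorem 1.4 supplies this step for our systems. Rigorous results on the Gaussian fluctuations of the periodic KPZ equation are surveyed in [GK24].

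## 2. Equilibrium and monotonicity

### 2.1. A fixed number of channels

The residual service times form a Markov process on $\Omega=\bigcup_{n=0}^\kappa\Omega_n$, where $\Omega_n=\{0<x_1<\dots<x_n\le1\}$. We equip $\Omega_n$ with Lebesgue measure and the empty state $\emptyset$ with mass one.

*Equilibrium* is the law whose density on $\Omega_n$ is a constant $w_n$ proportional to $1/(r(1)\cdots r(\kappa-n))$. It is stationary. Indeed, transport preserves constant densities, and the relation $w_{n+1}=r(\kappa-n)w_n$ matches the flows between $\Omega_n$ and $\Omega_{n+1}$, both at admissions and at departures. In equilibrium, given $K(t)$, the admission times in $(t-1,t]$ are $\kappa-K(t)$ independent uniform points.

*Proof of Lemma 1.1.* The state $x'$ at time one is the list of admission times in $(0,1]$. Its density given the initial state $x$ is
$$P(x,x')=\prod_ir(K(x_i'-))\,\exp\Big(-\int_0^1r(K(t))\,dt\Big).$$
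This is bounded, and $P(x,\emptyset)$ and $P(\emptyset,x')$ are bounded away from zero. Hence the operator on $L^2(\Omega)$ with kernel $P(x,x')e^{\theta|x'|}$ is compact and entire in $\theta$. For real $\theta$, its square has a kernel bounded above and below by positive constants.

By Jentzsch's theorem, this square has an algebraically simple leading eigenvalue, whose eigenfunction is bounded above and below by positive constants. That eigenvalue is analytic in $\theta$ and equals $e^{2\Lambda_\kappa(\theta)}$. Non-integer times cause no difficulty, since $S$ grows by at most $\kappa$ per unit time. The Gärtner–Ellis theorem gives the remaining assertions. □

In particular, $\mathbb ES(t)=s_\kappa t$ in equilibrium.

We construct the system from a PPP $\Pi$ of unit intensity on $(0,\infty)^2$. The process $S$ jumps at time $t$ if $(t,u)\in\Pi$ for some $u\le r(K(t-))$. The construction also makes sense when an integer is added to the history, and it commutes with this addition.

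**Lemma 2.1 (Monotonicity).** *Let $S$ and $S'$ have the same rule and be driven by the same $\Pi$ after time $\tau$. If $S\le S'$ on $[\tau-1,\tau]$, then $S\le S'$ at all later times.*

*Proof.* Suppose the order holds before $t$. It can fail at $t$ only if $S(t-)=S'(t-)$ and $S$ jumps. But then $K(t-)\le K'(t-)$, so $S'$ jumps as well. □

### 2.2. Many channels

From here to the end of Section 4, we assume (R) and take $\kappa$ large. The system is in equilibrium unless stated otherwise. We write $m=\sqrt\kappa$, and $\|\cdot\|_a$ is the $L^a$-norm.

Let $y_\kappa\to y_0$ solve $f_\kappa(y_\kappa)=1$, and put
$$b_\kappa=f_\kappa'(y_\kappa),\qquad\gamma_\kappa=-\frac{f_\kappa''(y_\kappa)}{b_\kappa},\qquad\delta=\sqrt{b_\kappa/m},\qquad\xi(k)=\delta(k-my_\kappa).$$
Extend $r$ by $r(k)=r(\kappa)$ for $k>\kappa$, and let $\pi$ be the probability measure on $\mathbb N_0$ with $\pi(k)\propto\prod_{i=1}^k\kappa/r(i)$.

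We call $\{k\colon|k-my_\kappa|\le m^{3/4}\}$ the *window*. An event has *overwhelming probability* if its complement has probability $O(m^{-n})$ for every $n$. For now, $v=v_\kappa$ in the definition of $h$ is any sequence with
$$v=\kappa-my_\kappa+O(1).\tag{2.1}$$

**Lemma 2.2 (Equilibrium estimates).**

1. *Under $\pi$, the variable $\xi$ converges in law to a standard Gaussian, and $e^{|\xi|/4}$ has bounded mean.*
2. *The law of $K(t)$ has a bounded density with respect to $\pi$. The law of the admission times in $(-1,-\frac14]$ has a bounded density with respect to that of a PPP of intensity $\kappa$. The bounds are uniform in $\kappa$.*
3. *During any fixed time interval, $K$ stays in the window with overwhelming probability.*
4. *For $|t-t'|\le2$ and $a\ge1$, we have $\|h(t)-h(t')\|_a\le C_a(|t-t'|^{1/2}+1/m)$. Every exponential moment of the oscillation of $h$ over an interval of fixed length is bounded as $\kappa\to\infty$. The process $(h(x-1))_{x\in[0,1]}$ converges to a Brownian bridge.*

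*Proof.* (1) For bounded $\xi(k)$ we have $\pi(k)/\pi(k-1)=1-\delta\xi(k)+O(\delta^2)$. Multiplying these ratios gives the Gaussian shape. Since $r$ is monotone, the ratio is at most $1-\delta/2$ for $\xi\ge1$ and at least $1+\delta/2$ for $\xi\le-1$. Hence $\pi(k)\le C\delta e^{-|\xi(k)|/3}$.

(2) Take $K\sim\pi$ and an independent PPP of intensity $\kappa$ on $(-1,0]$. Equilibrium is obtained by conditioning $K$ plus the number of points to equal $\kappa$. This event has probability at least $c/m$, by (1) and the local limit theorem for the Poisson law. Given $K$ and the points in $(-1,-\frac14]$, its probability is at most $\max_j\mathrm{Poi}_{\kappa/4}(j)\le C/m$.

(3) If $K$ is outside the window at some time, then it is outside at an endpoint of the interval, or it jumps down from some $k$ with $|k-my_\kappa|>m^{3/4}-1$. By (1) and (2), these $k$ have total probability at most $Ce^{-cm^{1/4}}$. Downward jumps have rate at most $C\kappa$.

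(4) Given $K(t)$, the process $h(\cdot)-h(t)$ on $[t-1,t]$ is the centred counting process of $\kappa-K(t)$ uniform points, divided by $m$, plus a linear function. The slope of that function is $(\kappa-K(t)-v)/m$, which is at most $C\delta(1+|\xi(K(t))|)$ in absolute value. The claims follow from Rosenthal's inequality, the Dvoretzky–Kiefer–Wolfowitz inequality and Donsker's theorem. □

## 3. Tandem approach to the KPZ limit

An exponential transform of $S$ will satisfy a linear delay equation up to an error. Over the relevant time, the absolute value of this error adds up to order $\kappa^{1/4}$. Averaging within one round reduces it to order one, and averaging over many rounds removes it. Both averages are computed in an auxiliary system of queues.

### 3.1. Queues in series

Fix $\ell\in\mathbb N$ and consider queues $K_1^*,\dots,K_\ell^*$ in series. The first is fed by a Poisson process $S_0$ of rate $\kappa$. Queue $j$ releases a customer at time $s$ if $(s,u)\in\Pi_j$ for some $u\le r(K_j^*(s-))$, where $\Pi_1,\dots,\Pi_\ell$ are independent unit PPPs. By Jackson's theorem, $\pi^{\otimes\ell}$ is stationary. We write $\mathbb P^*$ for the law of this stationary *tandem*. The proof of Lemma 2.2(3) applies to each of its queues.

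**Lemma 3.1 (Loss of memory).** *Fix $\eta>0$. With overwhelming $\mathbb P^*$-probability, every trajectory of the tandem that is driven by $S_0,\Pi_1,\dots,\Pi_\ell$, and whose queues stay in the window during $[0,\eta]$, agrees with $K^*$ from time $\eta$ on.*

*Proof.* Put $s_j=j\eta/\ell$. For $k$ in the window, start a queue $K^{j,k}$ from $k$ at time $s_{j-1}$, with the same input and the same $\Pi_j$ as $K_j^*$. The distance $|K^{j,k}-K_j^*|$ never increases, and it decreases by one at rate $|r(K^{j,k})-r(K_j^*)|$. As long as $K_j^*$ has stayed in the window, this rate is at least $bm/2$ times the distance. The probability that $K_j^*$ stays there and the two queues have not met by time $s_j$ is therefore at most $2m^{3/4}e^{-bm\eta/(2\ell)}$.

So, with overwhelming probability, all these pairs meet in time. On that event, induction on $j$ shows that the $j$-th queue of any trajectory as in the statement agrees with $K_j^*$ from time $s_j$ on, and hence has the same output from then on. □

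We use the coordinates $\xi_j=\xi(k_j)$ and put $\xi_0=0$. For a function of $\xi=(\xi_1,\dots,\xi_\ell)$, the symbol $O(\delta^n)$ means a bound $C\delta^n(1+|\xi|)^Ce^{C\delta|\xi|}$, where $C$ may depend on $\ell$. By Lemma 2.2(1), such a function has norm $O(\delta^n)$ in every $L^a(\pi^{\otimes\ell})$.

Let $D_j=\partial_{j+1}-\partial_j$ for $0\le j\le\ell$, with $\partial_0=\partial_{\ell+1}=0$, and put $\omega=\kappa\delta^2=b_\kappa m$. We have $r(k)=\kappa(1+\delta\xi(k)+O(\delta^2))$ and $\sum_jD_j=0$. By Taylor's formula, the generator $L$ of the tandem therefore acts on any fixed polynomial $U$ as
$$\omega^{-1}LU=L_0U+O(\delta),\qquad L_0=\sum_{j=0}^\ell\Big(\tfrac12D_j^2+\xi_jD_j\Big).\tag{3.1}$$

Let $H(\xi)=\xi^3-3\xi$. For $\ell=1$ we have $L_0\xi=-\xi$ and $L_0H=-3H$. Since $LU$ has $\pi$-mean zero, (3.1) gives
$$\langle\xi,\pi\rangle=O(\delta),\qquad\langle H(\xi),\pi\rangle=O(\delta).\tag{3.2}$$

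**Lemma 3.2 (A corrector).** *There is a polynomial $U$ in the third Wiener chaos of the standard Gaussian law on $\mathbb R^\ell$ with $L_0U=\sum_jH(\xi_j)$. The Gaussian mean of $\Gamma=\sum_{j=0}^\ell(D_jU)^2$ is at most $12\ell(1+\log\ell)$.*

*Proof.* The operator $L_0$ generates the linear diffusion $d\xi_j=(\xi_{j-1}-\xi_j)\,dt+dB_{j-1}-dB_j$, with independent Brownian motions $B_0,\dots,B_\ell$. It preserves the standard Gaussian law. In the stationary process, the correlation of $\xi_i(0)$ and $\xi_j(t)$ is $\mathrm{Poi}_t(j-i)$, which is zero for $j<i$.

By Mehler's formula, the semigroup $P_t$ preserves the third chaos and decays exponentially on it. Put $V=\sum_jH(\xi_j)$ and $U=-\int_0^\infty P_tV\,dt$. Since $L_0(U^2)=2UV+\Gamma$ has mean zero, the mean of $\Gamma$ equals
$$2\int_0^\infty\mathbb E[V\,P_tV]\,dt=12\sum_{i\le j}\int_0^\infty\mathrm{Poi}_t(j-i)^3\,dt .$$
Finally, $\int_0^\infty\mathrm{Poi}_t(n)\,dt=1$ and $\sup_t\mathrm{Poi}_t(n)^2\le1/(n+1)$. □

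### 3.2. An approximate Hopf–Cole transform

In this section and the rest of Section 3, put $q=e^{-\gamma_\kappa/m}$ and $g=\gamma_\kappa/b_\kappa$, so that $q^{k-my_\kappa}=e^{-g\delta\xi}$. The choice of $\gamma_\kappa$ matches $r$ with an exponential function up to second order:
$$\frac{r(k)}\kappa=1+\frac{1-e^{-g\delta\xi}}g+c'\delta^3\xi^3+O(\delta^4),$$
where $c'=c'_\kappa$ is bounded. For $k/m\in J$ this is Taylor's formula. For other $k$ it holds because $r/\kappa$ is bounded and $|\delta\xi|$ is bounded away from zero.

Put $c=(q-1)\omega c'$, which is bounded, and $B=((1-q)\kappa-3c)/g=b_\kappa m+O(1)$. Define
$$R(k)=(q-1)r(k)+A-Bq^{k-my_\kappa},$$
with the constant $A$ chosen so that $\langle R,\pi\rangle=0$. The expansion of $r$ shows that $R$ equals a constant plus $c\delta H(\xi)+O(\delta^2)$. By (3.2), that constant is $O(\delta^2)$. Thus
$$R=c\delta H(\xi)+O(\delta^2),\qquad\langle R,\pi\rangle=0.\tag{3.3}$$
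Since $\langle r,\pi\rangle=\kappa$, (3.2) also gives $A=\gamma_\kappa m+B+O(1)$.

Now define $\mu>0$, $v=v_\kappa$ and $p=p_\kappa$ by
$$\mu e^\mu=Be^Aq^{\kappa-my_\kappa},\qquad v\log q=\mu-A,\qquad p=1+\frac1\mu .$$
Then $\mu+\log\mu=B+\log B+O(1)$, so $\mu=B+O(1)\sim bm$. Moreover,
$$\mu q^{v-\kappa}=Bq^{-my_\kappa},\tag{3.4}$$
which implies (2.1).

Let $Z(t)=q^{S(t)-vt}=e^{-\gamma_\kappa h(t)}$. Since $Z(t-1)/Z(t)=q^{K(t)+v-\kappa}$, these definitions give the exact equation
$$dZ(t)=\mu\big(Z(t-1)-Z(t)\big)\,dt+Z(t)R(K(t))\,dt+dM(t),\tag{3.5}$$
where $M$ is the martingale with $dM(t)=(q-1)Z(t-)\big(dS(t)-r(K(t))\,dt\big)$.

For smooth $\varphi$ on $\mathbb T$, put $\psi(t)=\varphi(t/p)$ and
$$X^\varphi(t)=\frac{\psi(t)Z(t)}\mu+\int_{t-1}^t\psi(s+1)Z(s)\,ds .$$
Because $\psi(t+1)=\psi(t-1/\mu)$, equation (3.5) becomes
$$dX^\varphi=\Big[\psi\Big(t-\frac1\mu\Big)-\psi(t)+\frac{\psi'(t)}\mu\Big]Z\,dt+\frac{\psi ZR(K)}\mu\,dt+\frac\psi\mu\,dM.\tag{3.6}$$
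The square bracket equals $\psi''(t)/(2\mu^2)+O(m^{-3})$.

For compensated jump martingales $\mathcal M$ started at zero, and $a\ge2$, we will use the Burkholder–Rosenthal inequality
$$\mathbb E|\mathcal M_t|^a\le C_a\Big(\mathbb E\langle\mathcal M\rangle_t^{a/2}+\mathbb E\sum_{s\le t}|\Delta\mathcal M_s|^a\Big).\tag{3.7}$$

### 3.3. The error term

The next estimate is the core of the proof. Its bound is sublinear in $\ell$.

**Proposition 3.3 (Averaging over rounds).** *For every $a\ge1$ there is $C_a$ such that, for every $\ell\in\mathbb N$,*
$$\limsup_{\kappa\to\infty}\,\sup_\psi\Big\|\frac m{Z(0)}\int_0^{\ell p}\psi(t)Z(t)R(K(t))\,dt\Big\|_a\le C_a\sqrt{\ell(1+\log\ell)}.$$
*The supremum is over $p$-periodic $C^1$-functions with $|\psi|,|\psi'|\le1$.*

*Proof.* We may assume $a\ge4$.

**Step 1: Cutting the cylinder.** The integral over $[\ell,\ell p]$ contributes $O(\delta)$, by (3.3) and Lemma 2.2. Split $[0,\ell]$ into the first halves and the second halves of its unit intervals. Both sets are translates of $\bigcup_{j=1}^\ell(j-1+[\frac14,\frac34])$. By stationarity, Hölder's inequality and Lemma 2.2(4), it suffices to prove the bound, for every $a$, for
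$$Y=\frac m{Z(-1)}\sum_{j=1}^\ell\int_{1/4}^{3/4}\psi(j-1+s)Z(j-1+s)R(K(j-1+s))\,ds .$$

For $s\in[0,\frac34]$, put $K_j(s)=K(j-1+s)$, $S_0(s)=S(s-1)-S(-1)$ and $Z_0(s)=q^{S_0(s)-vs}$. Then
$$Y=m\int_{1/4}^{3/4}Z_0(s)\sum_{j=1}^\ell\psi(j-1+s)R(K_j(s))\prod_{i\le j}q^{\kappa-v-K_i(s)}\,ds.\tag{3.8}$$

**Step 2: Passing to the stationary tandem.** The process $(K_j)$ is a trajectory of the tandem with input $S_0$, driven by the disjoint parts $\Pi_j$ of $\Pi$ over the intervals $j-1+[0,\frac34]$. Its initial values depend on these driving processes. Let $K^*$ be the trajectory with the same driving processes and an independent initial value of law $\pi^{\otimes\ell}$.

By Lemma 2.2(2), the law of $(S_0,(\Pi_j),K^*(0))$ has a density with respect to $\mathbb P^*$ that is bounded uniformly in $\kappa$ and $\ell$. By Lemmas 3.1 and 2.2(3), $K_j=K_j^*$ on $[\frac14,\frac34]$ for all $j$, with overwhelming probability.

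Let $Y^*$ be (3.8) with $K^*$ in place of $K$. All moments of $Y$ and $Y^*$ grow at most polynomially in $m$, so $\|Y-Y^*\|_a\to0$. It therefore suffices to bound $Y^*$ under $\mathbb P^*$. Under this law $S_0$ is Poisson. By (2.1), $\sup_sZ_0(s)$ has bounded moments and
$$\|Z_0(s)-Z_0(s')\|_a\le C_a(|s-s'|^{1/2}+1/m).$$

**Step 3: Inserting the corrector.** By (3.4), $q^{\kappa-v-k_i}=1+g\delta\xi_i+O(\delta^2)$. By periodicity, $\psi(j-1+s)=\psi(s)+O(\delta^2)$. So the sum in (3.8) equals
$$\psi(s)\Big[\sum_jR(k_j)+cg\delta^2\sum_{i\le j}\xi_iH(\xi_j)\Big]+O(\delta^3).$$

Take $U$ from Lemma 3.2, and let $\mathcal M$ be the martingale part of $Z_0U(\xi)$. The drift of $Z_0U(\xi)$ is $Z_0$ times
$$LU+\kappa(q-1)U(\xi_1+\delta,\xi_2,\dots,\xi_\ell)-(v\log q)U=LU-g\omega\delta\,\partial_1U+O(1).$$
Here we used $\kappa(q-1)-v\log q=O(1)$. Define a function $\Theta$ of the tandem state by
$$\delta^2\Theta=\sum_jR(k_j)-\frac{c\delta}\omega LU+cg\delta^2\Big(\partial_1U+\sum_{i\le j}\xi_iH(\xi_j)\Big).$$
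By (3.1) and (3.3), $\Theta=O(1)$. The first two terms on the right have mean exactly zero under $\pi^{\otimes\ell}$, and the polynomial in brackets has Gaussian mean zero. Hence the mean of $\Theta$ tends to zero.

Apply the product rule to $\psi Z_0U$. Since $m\delta^2=b_\kappa$ and $m/\omega=1/b_\kappa$, we obtain, with an error measured in $L^a$,
$$Y^*=b_\kappa\int_{1/4}^{3/4}\psi Z_0\Theta\,ds-\frac{c\delta}{b_\kappa}\int_{1/4}^{3/4}\psi\,d\mathcal M+O(\delta).\tag{3.9}$$
The boundary terms are included in $O(\delta)$.

**Step 4: Estimating the two integrals.** Restart the tandem at time $s$ from an independent sample of $\pi^{\otimes\ell}$. The restarted process is independent of $K^*(s)$. By Lemma 3.1, for any fixed $\eta>0$, it agrees with $K^*$ after time $s+\eta$ with overwhelming probability. Hence the covariance of $\Theta$ at two distinct times tends to zero. The integral of $\Theta$ over any fixed interval thus tends to zero in $L^2$, and by interpolation in every $L^a$.

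Freezing $\psi Z_0$ on intervals of length $\eta$ changes the first integral in (3.9) by $O(\eta^{1/2})+o(1)$. So this integral tends to zero, uniformly in $\psi$.

The martingale $\mathcal M$ has jumps $Z_0(\delta D_jU+O(\delta^2))$ at rates $\kappa(1+O(\delta))$, for $j=0,\dots,\ell$. Since $\kappa\delta^4=b_\kappa^2$, the second term in (3.9) has predictable bracket
$$c^2\int_{1/4}^{3/4}\psi^2Z_0^2\,(\Gamma+O(\delta))\,ds .$$
Its jump term in (3.7) is $O(\kappa\delta^{2a})=o(1)$. Finally, $\Gamma$ is a nonnegative polynomial of degree four. By hypercontractivity, its Gaussian $L^a$-norm is at most $C_a$ times its mean, with $C_a$ independent of $\ell$. Now (3.7), Hölder's inequality and Lemma 3.2 give the claim. □

### 3.4. Tightness and exponential moments

**Lemma 3.4 (Tightness).** *The fields $h_\kappa$ are tight, and all their limits are continuous and periodic in $x$. Moreover, $\sup_x|h_\kappa(0,x)-h(x-1)|\to0$ in probability.*

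*Proof.* Fix $t$ and put $t_n=t+np$, $X=X^1$ and
$$\Delta_n^\varphi=\frac{X^\varphi(t_{n+1})-X^\varphi(t_n)}{X(t_n)} .$$
By Lemma 2.2(4), ratios of values of $Z$ and $X$ at times a bounded distance apart have bounded moments of all orders. By (3.6), (3.7) and Proposition 3.3 with $\ell=1$, the variable $\Delta_n^\varphi$ is the sum of

- a martingale difference with $L^a$-norm at most $C\|\varphi\|_{C^2}/m$, and
- a remainder with $L^a$-norm at most $C\|\varphi\|_{C^2}/m^2$.

Put $Y_n=X^\varphi(t_n)/X(t_n)$, so that $|Y_n|\le\|\varphi\|_\infty$. The increments of $\log X(t_n)$ and of $Y_n$ are
$$\log(1+\Delta_n^1)\qquad\text{and}\qquad\frac{\Delta_n^\varphi-Y_n\Delta_n^1}{1+\Delta_n^1}.$$
Since $(1+\Delta_n^1)^{-1}$ has bounded moments, they have decompositions of the same kind. For $1\le n\le\kappa$ and $\tau=n/\kappa$, Burkholder's inequality gives
$$\|\log X(t_n)-\log X(t)\|_a\le C\tau^{1/2},\qquad\|Y_n-Y_0\|_a\le C\|\varphi\|_{C^2}\tau^{1/2}.$$

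Let $\varepsilon=\tau^{1/7}/4$. Choose $\varphi$ with $\|\varphi\|_{C^2}\le C\varepsilon^{-3}$ such that $s\mapsto\psi(s+1)$ is the $p$-periodic extension of a probability density supported in $[t-2\varepsilon,t-\varepsilon]$. By Lemma 2.2(4), $\|Y_i-Z(t_i)/X(t_i)\|_a\le C\varepsilon^{1/2}$ for $i\in\{0,n\}$. Combining these bounds and taking logarithms, we get
$$\|h(t+np)-h(t)\|_a\le C_a(n/\kappa)^{1/14}.$$

Together with Lemma 2.2(4), this verifies Kolmogorov's criterion for the bilinear interpolation of $h_\kappa$ from the grid $N^{-1}\mathbb N_0\times\kappa^{-1}\{0,\dots,\kappa\}$. Since $S$ is monotone, the interpolation error is bounded by neighbouring grid increments plus $O(1/m)$. This proves tightness and the continuity of the limits.

Periodicity follows from $h_\kappa(T,1)=h_\kappa(T+1/N,0)$. The last claim follows from tightness, $p\to1$, the identity $h(x)-h(x-1)=(\kappa-v-K(x))/m$ and Lemma 2.2(3). □

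Monotonicity turns tightness into exponential integrability. We use the following *restart* at a stopping time $\tau$. Place an independent history on $[\tau-1,\tau]$, add an integer to it, and drive it by $\Pi$. Its height function is $\sigma+\tilde h(\cdot-\tau)$, where $\tilde h$ is independent of the past. The shift $\sigma$ can be chosen freely in a lattice of mesh $1/m$.

**Lemma 3.5 (Exponential moments).** *For all $\theta,T>0$,*
$$\limsup_{\kappa\to\infty}\mathbb E\exp\Big(\theta\sup_{-1\le t\le NT}|h(t)|\Big)<\infty .$$

*Proof.* Let $\bar h=\sup_{[-1,0]}|h|$. By Lemma 2.2(4), $\bar h$ has bounded exponential moments, and $\mathbb P(\bar h\le1)$ is bounded away from zero. Given $\eta\in(0,1)$, Lemma 3.4 provides $T_0>0$ such that, for large $\kappa$,
$$\mathbb P\Big(\sup_{[0,NT_0]}|h|>2\ \Big|\ \bar h\le1\Big)\le\eta .$$

Let $\tau_i=\inf\{t\ge0\colon h(t)>\bar h+5i\}$. At time $\tau_i$, restart from an equilibrium history conditioned on $\sup_{[-1,0]}|\tilde h|\le1$, with a shift $\sigma\in\bar h+5i+1+[1/m,2/m]$. This history lies above $h$. By Lemma 2.1, with conditional probability at least $1-\eta$, the height $h$ stays below $\sigma+2<\bar h+5(i+1)$ for a further time $NT_0$.

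If $\tau_n\le NT$, then at most $T/T_0$ of the first $n$ gaps $\tau_{i+1}-\tau_i$ exceed $NT_0$. Thus
$$\mathbb P(\tau_n\le NT)\le2^n\eta^{\,n-T/T_0}.$$
The same argument applies to $-h$. Since $\eta$ can be taken arbitrarily small, the claim follows. □

### 3.5. Proof of Theorem 1.2

We use the martingale characterisation of (1.1). Suppose that $\mathcal Z$ is continuous and positive, that its supremum on each compact set is square integrable, and that for every smooth $\varphi$,
$$\int\varphi\,\mathcal Z(T,\cdot)-\int\varphi\,\mathcal Z(0,\cdot)-\frac12\int_0^T\!\!\int\varphi''\mathcal Z\tag{3.10}$$
is a martingale with bracket $\gamma^2\int_0^T\!\int\varphi^2\mathcal Z^2$. Then $\mathcal Z$ has the law of the solution of (1.1). Indeed, integrating $1/(\gamma\mathcal Z)$ against the associated martingale measure gives a white noise, for which $\mathcal Z$ is a weak and hence a mild solution; see [W86, Chapters 2–3] and [BG97].

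**Step 1: Equilibrium.** Take a subsequence along which $h_\kappa$ converges, and let $\mathcal Z$ be the limit of $e^{-\gamma_\kappa h_\kappa}$. Its initial value is identified by Lemmas 2.2(4) and 3.4. Integrate (3.6) up to time $p\lfloor NT\rfloor$. Since $N/\mu^2\to1$, the left side minus the first term on the right converges to (3.10).

For the second term, split the time interval into blocks of length $\ell p$ and at most $\ell$ blocks of length $p$. By stationarity and Proposition 3.3, this term is bounded by $\sup Z$ times a random variable whose mean has limit superior at most
$$C_\varphi T\sqrt{(1+\log\ell)/\ell}.$$
As $\sup Z$ is tight and $\ell$ is arbitrary, the term tends to zero in probability.

The third term is a martingale with bracket
$$\frac{(q-1)^2}{\mu^2}\int_0^{p\lfloor NT\rfloor}\psi^2Z^2\,r(K)\,dt .$$
This converges to $\gamma^2\int_0^T\!\int\varphi^2\mathcal Z^2$, because $\kappa(q-1)^2\to\gamma^2$ and $r(K)/\kappa=1+O(\delta)$. By Lemma 3.5 and (3.7), the martingale and its bracket have bounded moments of all orders. The martingale identities therefore pass to the limit, which proves case (1).

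**Step 2: Deterministic histories.** Condition an equilibrium system on $\sup_x|h(x-1)-\mathfrak h_0(x)|<\varepsilon$. Since $\mathfrak h_0(0)=\mathfrak h_0(1)=0$, the corresponding event for the Brownian bridge has positive probability. For all but countably many $\varepsilon$, its boundary is a null set. By Step 1, the conditioned system converges to the KPZ solution started from the conditioned bridge. By linearity and monotonicity of (1.1), this solution stays within $\varepsilon$ of the one started from $\mathfrak h_0$.

For large $\kappa$, Lemma 2.1 shows that the conditioned system stays within $3\varepsilon$ of the system with the given history, when both are driven by the same $\Pi$. Letting $\varepsilon\downarrow0$ proves case (2). □

## 4. Large deviations

We now prove Theorem 1.4. Put
$$\Phi_\kappa(\theta)=N\Big[\Lambda_\kappa\Big(\frac\theta m\Big)-\frac{\theta v}m\Big],\qquad \mathcal L_T(\theta)=\frac1T\log\mathbb E\,e^{\theta\mathfrak h(T,0)} .$$

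**Step 1: Comparison with independent blocks.** Fix $t\ge1$. At each time $(i-1)t$, restart from an independent equilibrium history. This produces independent copies $h^{(i)}$ of $h$ on $[-1,t]$. Let $O_i$ be $1/m$ plus the sum of the oscillations of $h^{(i)}$ over $[-1,0]$ and $[t-1,t]$.

Choose the smallest shift that puts the new history above the supremum of $h$ over $[(i-1)t-1,(i-1)t]$. Then Lemma 2.1 gives
$$\sup_{[it-1,it]}h\le\sup_{[(i-1)t-1,(i-1)t]}h+h^{(i)}(t)+O_i .$$
Shifting the same copy downwards gives the corresponding lower bound for the infimum. Therefore
$$\Big|h(nt)-\sum_{i=1}^nh^{(i)}(t)\Big|\le\sum_{i=1}^nO_i+\sup_{[-1,0]}|h| .$$

The pairs $(h^{(i)}(t),O_i)$ are independent and identically distributed. By stationarity and Lemma 2.2(4), every exponential moment of $O_i$ is bounded, uniformly in $t$ and in large $\kappa$. Take exponential moments, let $n\to\infty$, and apply Hölder's inequality. For every $\alpha>1$ we obtain
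$$\alpha\log\mathbb E\,e^{\theta h(t)/\alpha}-C\le\frac tN\,\Phi_\kappa(\theta)\le\frac1\alpha\log\mathbb E\,e^{\alpha\theta h(t)}+C,\tag{4.1}$$
where $C=C(\alpha,\theta)$ depends neither on $t$ nor on $\kappa$.

**Step 2: Exchange of the limits.** Choose $t=p\lfloor NT\rfloor$. By Theorem 1.2 and Lemma 3.5, the expectations in (4.1) converge. So the convex functions $\Phi_\kappa$ are locally bounded, and every subsequence has a further subsequence that converges locally uniformly. Any limit $\Phi$ is continuous and satisfies
$$\alpha\mathcal L_T(\theta/\alpha)-C/T\le\Phi(\theta)\le\alpha^{-1}\mathcal L_T(\alpha\theta)+C/T .$$
It follows that
$$\alpha\Phi(\theta/\alpha)\le\liminf_{T\to\infty}\mathcal L_T(\theta)\le\limsup_{T\to\infty}\mathcal L_T(\theta)\le\alpha^{-1}\Phi(\alpha\theta).$$
Letting $\alpha\downarrow1$ shows that $\mathcal L_T\to\Phi$. Hence $\Phi$ does not depend on the subsequence.

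Since $\mathbb Eh(t)=t(s_\kappa-v)/m$, uniform integrability also gives
$$\mathbb E\,\mathfrak h(T,0)=T\lim_{\kappa\to\infty}N(s_\kappa-v)/m .$$
Subtracting this linear term proves the existence of $\Psi_\gamma$ and the first limit in (1.2).

**Step 3: The rate function.** The spatial average of the noise in (1.1), integrated in time, is a standard Brownian motion $B_T$. By Itô's formula, $\mathcal Ze^{-\gamma B_T+\gamma^2T/2}$ solves (1.1) with this average removed from the noise. It is therefore independent of $B$. So $\mathfrak h(T,0)$ equals $-B_T$ plus an independent variable, and Jensen's inequality gives $\Psi_\gamma(\theta)\ge\theta^2/2$. In particular, $\Psi_\gamma^*$ is finite.

The second function in (1.2) is the Legendre transform of the first. By this quadratic lower bound, convexity and Step 2, the suprema defining these transforms are attained in a fixed compact set, for bounded $x$ and large $\kappa$. Hence they converge locally uniformly. □

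## 5. Exact solution for independent sensing

### 5.1. Proof of Theorem 1.5

The implicit function theorem in $\mathcal A$ gives the small solution of (1.3). For real $\zeta$, its coefficients are real. Fix a small real $\zeta\ne0$, and put $\theta=-W_0$ and $\nu=\lambda(1-q)$. We construct a positive eigenfunction of the tilted generator.

**Step 1: The Bethe roots.** Define
$$Q(z)=z^\kappa\exp\Big(-\sum_{n\ge1}\frac{W_{-n}z^{-n}}{1-q^n}\Big),\qquad P(z)=\exp\Big(-\sum_{n\ge1}\frac{W_nz^n}{1-q^n}\Big).$$
With $\bar c=\sum_{n\ne0}c_n$, direct substitution gives
$$q^\kappa Q(z/q)P(qz)=z^\kappa e^{\theta\bar c-\mathcal KW},\qquad\frac{e^\theta Q(z)P(z)}{q^\kappa Q(z/q)P(qz)}=e^{-W}.$$
So (1.3) implies
$$e^\theta Q(z)P(z)-q^\kappa Q(z/q)P(qz)=-\zeta e^{\theta\bar c}G(z).\tag{5.1}$$

Let $Q_-$ be the part of $Q$ with negative powers of $z$. Divide (5.1) by $e^\theta P(z)$ and keep only the negative powers. This yields
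$$\|Q_-\|\le e^{-\theta}q^{\kappa+1}\,\|P(q\,\cdot)/P\|\,\|Q_-\| .$$
The factor on the right tends to $q^{\kappa+1}<1$ as $\zeta\to0$, so $Q_-=0$. Thus $Q(z)=\prod_{j=1}^\kappa(z-z_j)$ is a polynomial with $\sum_jz_j=W_{-1}/(1-q)$, and (5.1) holds in the disc $|z|\le\varrho$.

We have $Q=z^\kappa+O(\zeta)$, and (5.1) at $z=0$ gives $Q(0)=-\zeta/(1-q^\kappa)+O(\zeta^2)$. The $z_j$ are therefore asymptotic to the $\kappa$ distinct $\kappa$-th roots of $\zeta/(1-q^\kappa)$. For small $\zeta$ they are distinct, lie in the disc, and satisfy $z_j\ne qz_k$ for all $j,k$.

Evaluate (5.1) at $qz_j$ and at $z_j$, and divide. Since $G(qz)/G(z)=(1-z)e^{-\nu z}$, we get
$$(1-z_j)e^{-\nu z_j}=e^\theta\prod_{k\ne j}\frac{qz_j-z_k}{z_j-qz_k},\qquad j=1,\dots,\kappa.\tag{5.2}$$

**Step 2: The eigenfunction.** Write the state as $0\le x_1\le\dots\le x_\kappa\le1$, where idle channels have residual time zero. Summing over permutations $\sigma$, put
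$$F(x)=\sum_\sigma A_\sigma\exp\Big(\nu\sum_iz_{\sigma(i)}x_i\Big),\qquad A_\sigma=\operatorname{sgn}(\sigma)\prod_{i<j}\big(z_{\sigma(i)}-qz_{\sigma(j)}\big).$$
The exponentials are linearly independent and $A_\sigma\ne0$, so $F\not\equiv0$.

The expression $(z_{\sigma(i+1)}-qz_{\sigma(i)})A_\sigma$ changes sign when $\sigma(i)$ and $\sigma(i+1)$ are exchanged. Hence
$$\partial_{i+1}F=q\,\partial_iF\qquad\text{on }\{x_i=x_{i+1}\}.\tag{5.3}$$
If $\sigma'=(\sigma(2),\dots,\sigma(\kappa),\sigma(1))$ and $j=\sigma(1)$, then $A_{\sigma'}/A_\sigma$ is the product in (5.2). Comparing coefficients gives
$$e^\theta F(x_2,\dots,x_\kappa,1)-F(x)=-\nu^{-1}\partial_1F(x)\qquad\text{on }\{x_1=0\}.\tag{5.4}$$

At a state with $k$ idle channels, the tilted generator applied to $F$ is
$$-\sum_{i>k}\partial_iF(x)+\lambda(1-q^k)\big[e^\theta F(x_2,\dots,x_\kappa,1)-F(x)\big].$$
By (5.4) and (5.3), its second term equals $-\frac{1-q^k}{1-q}\partial_1F=-\sum_{i\le k}\partial_iF$. The whole expression is therefore $EF(x)$, where $E=-\nu\sum_jz_j=-\lambda W_{-1}$. Thus $e^{\theta S(t)-Et}F(x(t))$ is a martingale.

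**Step 3: Positivity.** Let $\tau$ be the hitting time of the empty state $0$. One time unit without attempts empties the system, so $\mathbb P_x(\tau>n)\le(1-e^{-\lambda})^n$ for all $x$. Also $S(t)\le\kappa(t+1)$, and $\theta,E\to0$ as $\zeta\to0$. For small $\zeta$, optional stopping therefore gives
$$F(x)=F(0)\,\mathbb E_x\,e^{\theta S(\tau)-E\tau}.$$
Hence $F(0)\ne0$, and $F/F(0)$ is bounded above and below by positive constants. By the martingale property, $\mathbb E\,e^{\theta S(t)}$ is comparable to $e^{Et}$. This proves (1.4).

Finally, with $u=z^{-\kappa}G$ we have $W=\zeta u+\zeta^2(\frac12u^2+u\,\mathcal Ku)+O(\zeta^3)$. Since $G_\kappa>0$, the map $\zeta\mapsto W_0$ is locally invertible. The first order of (1.4) gives $s_\kappa=\lambda G_{\kappa-1}/G_\kappa$. The second order gives
$$s_\kappa W_0-\lambda W_{-1}=\zeta^2\sum_{0<|n|\le\kappa}\big(\tfrac12+c_n\big)G_{\kappa+n}\big(s_\kappa G_{\kappa-n}-\lambda G_{\kappa-n-1}\big)+O(\zeta^3),$$
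because constant multiples of $u$ cancel on the left. By (1.4), this also equals $\frac12\Lambda_\kappa''(0)G_\kappa^2\zeta^2+O(\zeta^3)$, which proves (1.5). □

### 5.2. Proof of Corollary 1.6

Take $m=\sqrt\kappa$, $\lambda=2\kappa$ and $q=e^{-\gamma/m}$. Then (R) holds with $f(y)=2(1-e^{-\gamma y})$ and $N=\gamma^2\kappa$.

**Step 1: Rescaling the equation.** We have $zG'(z)/G(z)=\lambda z+\mathcal N(z)$, where $\mathcal N(z)=\sum_{n\ge1}z^n/(1-q^n)$. Locally uniformly in the unit disc, $\mathcal N(z)/m\to-\gamma^{-1}\log(1-z)$. Choose $\varrho$ with $\lambda\varrho+\mathcal N(\varrho)=\kappa$, so that $\varrho\to\frac12$.

Write $z=\varrho e^{iy/m}$ with $|y|\le\pi m$, and put $\chi(y)=(z/\varrho)^{-\kappa}G(z)/G(\varrho)$. By Taylor's formula, $\chi(y)\to e^{-y^2/2}$. Since $e^{-\lambda z}G(z)$ has positive coefficients, for large $\kappa$ we also have
$$|\chi(y)|\le e^{-\lambda\varrho(1-\cos(y/m))}\le e^{-y^2/6}.$$

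Absorb the factor $\varrho^{-\kappa}G(\varrho)$ into $\zeta$, and put $w_m(y)=W(z)$. Then (1.3) reads
$$w_m=-\log\big(1-\zeta\chi e^{\mathsf k_m*w_m}\big),\qquad \mathsf k_m(y)=-\frac1{\pi m}\sum_{n\ge1}\frac{1-\cos(ny/m)}{e^{\gamma n/m}-1},\tag{5.5}$$
with convolution over $[-\pi m,\pi m]$. Here $\mathsf k_m\to\mathsf k$ pointwise, and $|\mathsf k_m(y)|\le C|y|$ uniformly in $m$.

Use the norm $\|w\|=\sup_ye^{y^2/12}|w(y)|$. We have $|(\mathsf k_m*w)(y)|\le C(1+|y|)\|w\|$ and
$$(1+|y|)e^{C(1+|y|)}|\chi(y)|\le C'e^{-y^2/12}.$$
So there is $\zeta_0>0$, independent of $m$, such that for $|\zeta|<\zeta_0$ the right sides of (5.5) and (1.6) are $\frac12$-contractions of the unit ball. Their fixed points $w_m$ and $w$ are analytic in $\zeta$. Dominated convergence, applied to each Picard iterate, shows that $w_m\to w$ pointwise.

For real $\zeta$ we have $w_m(-y)=\overline{w_m(y)}$, so $\theta_m=-\frac1{2\pi}\int w_m\,dy$ is real. Formula (1.4) becomes
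$$\Lambda_\kappa(\theta_m/m)=-\frac1{2\pi m}\int\lambda z\,w_m\,dy.\tag{5.6}$$
By Lemma 1.1, both sides are real-analytic in $\zeta$. Thus (5.6) holds on all of $(-\zeta_0,\zeta_0)$.

**Step 2: A cancellation.** The function $\mathrm{Li}_2(\zeta\chi e^{\mathsf k_m*w_m})$, where $\mathrm{Li}_2$ is the dilogarithm, is smooth and periodic in $y$. Its derivative is
$$w_m\Big[\frac im\big(\lambda z+\mathcal N(z)-\kappa\big)+\mathsf k_m'*w_m\Big].$$
Since $\mathsf k_m'$ is odd, $\int w_m\,(\mathsf k_m'*w_m)\,dy=0$. Integrating the derivative over one period therefore gives
$$\int\big(\lambda z+\mathcal N(z)-\kappa\big)w_m\,dy=0 .$$
Use this identity to eliminate the term linear in $z-\varrho$ from (5.6). The result is
$$\Lambda_\kappa\Big(\frac{\theta_m}m\Big)-\lambda\varrho\frac{\theta_m}m=\frac{\lambda}{\lambda+\mathcal N'(\varrho)}\,\frac1{2\pi m}\int\big[\mathcal N(z)-\mathcal N(\varrho)-\mathcal N'(\varrho)(z-\varrho)\big]w_m\,dy.\tag{5.7}$$

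**Step 3: The limit.** The first factor on the right of (5.7) tends to one. The square bracket, multiplied by $m$, is bounded by $Cy^2$ and tends to $-y^2/(2\gamma)$. Hence $N$ times (5.7) converges to $-\frac\gamma{4\pi}\int y^2w\,dy$.

Differentiating (5.7) at $\zeta=0$, where $\partial_\zeta w_m=\chi$, shows in the same way that $N(s_\kappa-\lambda\varrho)/m\to\gamma/2$. Since $\theta_m\to\theta=-\frac1{2\pi}\int w\,dy$, the locally uniform convergence in Theorem 1.4 yields
$$\Psi_\gamma(\theta)=-\frac\gamma{4\pi}\int y^2w\,dy-\frac\gamma2\theta,$$
which is (1.7). As $\theta=-\zeta/\sqrt{2\pi}+O(\zeta^2)$, these values of $\theta$ fill a neighbourhood of zero.

For the second derivative, put $\chi_0(y)=e^{-y^2/2}$ and insert
$$w=\zeta\chi_0+\zeta^2\big(\tfrac12\chi_0^2+\chi_0\,(\mathsf k*\chi_0)\big)+O(\zeta^3)$$
into (1.7). Using $\int(1-y^2)e^{-y^2/2+iuy}\,dy=\sqrt{2\pi}\,u^2e^{-u^2/2}$, we find
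$$\Psi_\gamma''(0)=\gamma\int_0^\infty u^2e^{-u^2}\Big(1+\frac2{e^{\gamma u}-1}\Big)\,du,$$
as claimed. □

## References

[AGLM92] F. T. Arecchi, G. Giacomelli, A. Lapucci and R. Meucci, Two-dimensional representation of a delayed dynamical system, *Phys. Rev. A* 45 (1992).

[BL25] G. Barraquand and P. Le Doussal, Large time cumulants of the KPZ equation on an interval, arXiv:2504.18292.

[BG97] L. Bertini and G. Giacomin, Stochastic Burgers and KPZ equations from particle systems, *Comm. Math. Phys.* 183 (1997).

[BC14] A. Borodin and I. Corwin, Macdonald processes, *Probab. Theory Related Fields* 158 (2014).

[BHJ48] E. Brockmeyer, H. L. Halstrøm and A. Jensen, *The Life and Works of A. K. Erlang*, Copenhagen (1948).

[BD00] É. Brunet and B. Derrida, Probability distribution of the free energy of a directed polymer in a random medium, *Phys. Rev. E* 61 (2000).

[DT16] A. Dembo and L.-C. Tsai, Weakly asymmetric non-simple exclusion process and the Kardar–Parisi–Zhang equation, *Comm. Math. Phys.* 341 (2016).

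[DL98] B. Derrida and J. L. Lebowitz, Exact large deviation function in the asymmetric exclusion process, *Phys. Rev. Lett.* 80 (1998).

[G88] J. Gärtner, Convergence towards Burgers' equation and propagation of chaos for weakly asymmetric exclusion processes, *Stochastic Process. Appl.* 27 (1988).

[GJ14] P. Gonçalves and M. Jara, Nonlinear fluctuations of weakly asymmetric interacting particle systems, *Arch. Ration. Mech. Anal.* 212 (2014).

[GK24] Y. Gu and T. Komorowski, Some recent progress on the periodic KPZ equation, arXiv:2408.14174.

[HQ18] M. Hairer and J. Quastel, A class of growth models rescaling to KPZ, *Forum Math. Pi* 6 (2018).

[H23] K. Hayashi, Derivation of the stochastic Burgers equation from totally asymmetric interacting particle systems, *Stochastic Process. Appl.* 155 (2023).

[KK23] W. König and C. Kwofie, The throughput in multi-channel (slotted) ALOHA: large deviations and analysis of bad events, arXiv:2301.08180.

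[KS22] W. König and H. Shafigh, Multi-channel ALOHA and CSMA medium-access protocols: Markovian description and large deviations, arXiv:2212.08588.

[M91] C. Mueller, On the support of solutions to the heat equation with noise, *Stochastics Stochastics Rep.* 37 (1991).

[P10] S. Prolhac, Tree structures for the current fluctuations in the exclusion process, *J. Phys. A* 43 (2010).

[SS15] T. Sasamoto and H. Spohn, Point-interacting Brownian motions in the KPZ universality class, *Electron. J. Probab.* 20 (2015).

[SDE07] *Stochastic differential equations with time-delayed feedback and multiplicative noise*, arXiv:cond-mat/0703301.

[TP20] A. A. Trofimova and A. M. Povolotsky, Current statistics in the $q$-boson zero range process, *J. Phys. A* 53 (2020).

[W86] J. B. Walsh, An introduction to stochastic partial differential equations, *Lecture Notes in Math.* 1180, Springer (1986).

[Y20] K. Yang, Kardar–Parisi–Zhang equation from long-range exclusion processes, arXiv:2002.05176.

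[Z07] S. Zachary, A note on insensitivity in stochastic networks, *J. Appl. Probab.* 44 (2007).
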